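\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\Roman*)}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}

\title{Optimal dividends and capital injection when injected capital is locked in}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Company law often forbids paying out share capital as dividends, so that raising capital tightens the restriction on future dividends. We add this feature to the dividend and capital injection problem of Lindensj\"o and Lindskog, in which the uncontrolled surplus is a Wiener process with positive drift and injection has proportional costs. Each unit of injected capital raises the \emph{dividend payout barrier} by $\gamma\in(0,1]$, and the owner can lower the barrier at a cost $\kappa>0$ per unit. We solve the resulting two-dimensional singular control problem with three controls.
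With a fixed barrier it is optimal either always or never to rescue the company. Here, however small $\gamma$ and $\kappa$ are, every optimal strategy ends in bankruptcy almost surely.
If injection costs are low, it is optimal to rescue the company until a free boundary, the surplus level at which payouts begin, reaches the critical barrier of the fixed-barrier problem. The expected lifetime under this strategy is of order $\exp(\Lambda/(\gamma\kappa))$ as $\kappa\to0$, for an explicit constant $\Lambda$.
For $\gamma=1$ all reductions of the barrier go to a single explicit level. For small $\gamma$ this can fail.
\end{abstract}

\section{Introduction}\label{intro}
In the optimal dividend problem an insurance company is valued by the expected discounted cash flow to its owner. If the owner may inject capital but is not obliged to, then bankruptcy is a decision. L{\o}kka and Zervos \cite{LZ} showed that, for a Wiener process with drift, this decision is all or nothing. Depending on the cost of capital injection, the company should be rescued either every time its surplus reaches zero or never.

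Lindensj\"o and Lindskog \cite{LL} added a dividend payout barrier, below which dividends are forbidden. The dichotomy survives, but the barrier affects which alternative applies. When injection costs are low there is a critical level $\hat b$ such that the owner always rescues the company if the barrier is below $\hat b$, and never does so if it is above.

The barrier in \cite{LL} is a constant, and capital injection has no effect on it. One of the most common payout barriers in practice, however, consists of injected capital. Under capital maintenance rules, a distribution must not take net assets below the subscribed capital plus undistributable reserves. This level rises when shares are issued, and lowering it requires a formal capital reduction; see \cite[Article 56]{EU} and \cite{Rick}. This raises the following question:
\begin{quote}
\emph{What becomes of the dichotomy when each rescue raises the payout barrier?}
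\end{quote}
We answer it in the Wiener process model of \cite{LL}. A fraction $\gamma\in(0,1]$ of all injected capital is added to the barrier, and the barrier can be reduced at any time at a proportional cost $\kappa>0$. We determine the optimal value function and an optimal strategy for all parameter values. When injection costs are low the findings are as follows.
\begin{itemize}
\item The dichotomy fails. The company is rescued while the barrier is low, but every optimal strategy ends in bankruptcy. This holds even if the owner could undo each increase of the barrier at once, at a negligible cost.
\item The rescues stop exactly when the surplus level at which the owner chooses to begin payouts reaches $\hat b$, whatever $\gamma$ and $\kappa$ are. If reductions are impossible and the initial barrier is $b<\hat b$, then the total capital injected is the non-random amount $(\hat b-b)/\gamma$.
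\item For $\gamma=1$ the barrier is always reduced to the same explicit level. For $\gamma$ below an explicit threshold and suitable $\kappa$ there are at least two such levels.
\item Under our optimal strategy the expected lifetime is, up to bounded factors, equal to $\exp(\Lambda/(\gamma\kappa))$ as $\kappa\to0$.
\end{itemize}

Related work is discussed in Section \ref{prev-lit} and the problem is stated in Section \ref{setup}. Section \ref{aux} solves an equation in one variable from which the solution is built. The main result is Theorem \ref{main} in Section \ref{solution}. Section \ref{concl} interprets the results, and the remaining proofs are collected in the appendix.

\subsection{Previous literature}\label{prev-lit}
The problems with no injection and with compulsory injection were solved for It\^o diffusions in \cite{SLG}, and the payout barrier was introduced in \cite{Pau}. The dichotomy of \cite{LZ} has been extended to the dual model in \cite{ASW}, to diffusions in \cite{ZY} and in the journal version of \cite{LL}, and to bounded dividend rates in \cite{RRS,GMRR}; see also \cite{MFRS}. In models with downward jumps it can be optimal to cover small deficits but not large ones \cite{GK,AGLW}. That effect is caused by the overshoot at ruin, which is absent here.

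Solvency rules and dividend restrictions are also studied in \cite{ACHW,AWZ,BCLW,FMR}. In \cite{Sch,AI} past injections affect later dividends through a tax exemption, so that injecting capital makes later payouts more attractive. We know of no earlier treatment of a payout barrier that is driven by capital injection.

The closest problems mathematically are finite-fuel control with discretionary stopping \cite{KOWZ} and the control of a diffusion together with its running infimum \cite{FR}. In \cite{FR} a dividend boundary is found from a first-order ODE, as is part of ours. The second state variable is monotone in both papers. Ours is controlled in both directions, which leads to a nonlocal equation. The verification argument follows the pattern of \cite{SLG,LZ,LL}, and formula \eqref{pi} is of the type found in \cite{Leh}.

\section{Problem formulation and preliminaries}\label{setup}
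Let $W$ be a Wiener process with respect to a filtration $(\mathcal F_t)$ for which the usual conditions hold. Put $Y_t:=\mu t+\sigma W_t$, where $\mu,\sigma>0$. For $x,b\ge0$ the surplus $X$ and the payout barrier $B$ are
\begin{equation}\label{dyn}
X_t=x+Y_t+C_t-D_t,\qquad B_t=b+\gamma C_t-R_t .
\end{equation}
Here $C$, $D$ and $R$ are the accumulated capital injection, dividends and capital reduction, and $\gamma\in(0,1]$. A capital reduction moves no money out of the company; it only makes capital distributable. The bankruptcy time is $\tau:=\inf\{t\ge0:X_t<0\}$.

\begin{defi}\label{adm}
A strategy $(C,D,R)$ is \emph{admissible} if its components are adapted, non-decreasing, left-continuous and zero at $t=0$, if $B\ge0$, and if
\begin{equation}\label{payout}
\int_{[0,\tau]}I_{\{X_{t+}<B_{t+}\}}\,dD_t=0\quad\text{a.s.}
\end{equation}
\end{defi}

Given a discount rate $\alpha>0$, an injection cost $k>1$ and a reduction cost $\kappa>0$, the problem is to find
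\begin{equation}\label{problem}
V(x,b):=\sup J(C,D,R),\quad
J(C,D,R):=\E\Big(\limsup_{t\to\infty}\int_{[0,\tau\wedge t]}e^{-\alpha s}\,(dD_s-k\,dC_s-\kappa\,dR_s)\Big),
\end{equation}
where the supremum is over admissible strategies.

\begin{rem}
Setting $\gamma=0$ and $R=0$ gives the problem of \cite{LL}. Condition \eqref{payout} tests the surplus after a payment. This is the form of the restriction used in the proofs of \cite{LL} and in \cite{EU}. It implies $X_{t+}\ge0$ for $t\le\tau$.
\end{rem}

\begin{rem}\label{kappa-rem}
From now on we take $\kappa\in(0,1]$. Nothing is lost by this. For $\kappa=1$ we find an optimal strategy with $R=0$ (Theorem \ref{red}). The problems with $\kappa>1$, or with reductions forbidden, therefore have the same value as for $\kappa=1$, and their optimal strategies are optimal for $\kappa=1$.
\end{rem}

\subsection{Preliminaries}\label{prelim}
Let $\cL f:=\frac12\sigma^2f''+\mu f'-\alpha f$, and let $r_2<0<r_1$ be the roots of $\frac12\sigma^2r^2+\mu r-\alpha$. Define
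\[
\phi(x):=\frac{r_1e^{r_2x}-r_2e^{r_1x}}{r_1-r_2},\qquad
\psi(x):=\frac{e^{r_1x}-e^{r_2x}}{r_1-r_2},\qquad h:=\frac1{\psi'},
\]
\[
\Phi(y):=\phi(-y),\qquad \Psi(y):=\frac\mu\alpha-\int_0^y\Phi(u)\,du .
\]
As functions of $x$, each of $\phi(x)$, $\psi(x)$, $\Phi(y-x)$ and $\Psi(y-x)$ solves $\cL f=0$. We have $\phi(0)=\psi'(0)=1$ and $\phi'(0)=\psi(0)=0$. Both $\phi$ and $\Phi$ are strictly convex and strictly increasing on $[0,\infty)$.

We use the constants of \cite{LL}. The only zero of $\psi''$ is $b^*:=\log(r_2^2/r_1^2)/(r_1-r_2)>0$, and $h$ decreases strictly to $0$ on $[b^*,\infty)$. The solutions $h(b^*)\psi(x)$ and $\Psi(b^*-x)$ have the same first and second derivatives at $b^*$, so they coincide. Hence
\[
\Psi(b^*)=0,\qquad \Phi(b^*)=h(b^*)=:k^* .
\]
Define $b^{**}>0$ by $\Phi(b^{**})=k$, and let $\hat b:=\min\{y\ge b^*:h(y)\le k\}$. We call injection costs \emph{low} if $k<k^*$. In that case $b^{**}<b^*<\hat b$ and $h(\hat b)=k$. In all cases we put
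\[
\delta:=b^*\wedge b^{**}>0,\qquad \bar v:=\Psi(\delta)\ge0 .
\]
Thus $\bar v>0$ exactly when costs are low.

For $0\le w<\mu/\alpha$ let $\ell(w):=\Psi^{-1}(w)$, so that $\ell$ maps $[0,\bar v]$ onto $[\delta,b^*]$. For $y\ge\ell(w)$ let
\[
\zeta(y,w):=\frac{w-\Psi(y)}{\Phi(y)},\quad
m(y,w):=\frac\mu\alpha-y+\zeta(y,w),\quad
S(y,w):=\Phi(y)-\zeta(y,w)\Phi'(y).
\]
The function $\zeta$ is bounded and non-negative, and it vanishes only when $y=\ell(w)$. The value of reflecting the surplus at $y$ by dividends, and receiving $w$ when it reaches zero, is
\begin{equation}\label{f}
f(x;y,w):=\begin{cases}
\Psi(y-x)+\zeta(y,w)\Phi(y-x)=w\phi(x)+S(y,w)\psi(x),&0\le x\le y,\\
x+m(y,w),&x\ge y.
\end{cases}
\end{equation}
This function is $C^1$ in $x$, that is,
\begin{equation}\label{fit}
w\phi(y)+S(y,w)\psi(y)=y+m(y,w),\qquad w\phi'(y)+S(y,w)\psi'(y)=1 .
\end{equation}
Differentiating $m$ and the second identity in \eqref{fit} gives
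\begin{equation}\label{partials}
m_y=-\frac{\zeta\,\Phi'(y)}{\Phi(y)},\qquad m_w=\frac1{\Phi(y)},\qquad S_y=-\zeta\,\Phi''(0)h(y).
\end{equation}
Consequently $m(\cdot,w)$ decreases strictly to $-\infty$, and
\begin{equation}\label{S}
S(y,w)\le\Phi(\ell(w)),\qquad S(y,0)=h(y).
\end{equation}
Finally, let $\tilde m(b,w):=m(b\vee\ell(w),w)$ for $b\ge0$. Since $m_y(\ell(w),w)=0$, the function $\tilde m$ is $C^1$. Its partial derivatives are $m_y$ and $m_w$ evaluated at $(b\vee\ell(w),w)$.

\section{An auxiliary equation}\label{aux}
In this section we derive and solve an equation for the value $v(b)$ of a company with zero surplus and barrier $b$. The interpretations given along the way are motivation only.

Since $\tilde m(a,\bar v)\to-\infty$ as $a\to\infty$, we can fix $N$ such that
\begin{equation}\label{N}
\max_{0\le a\le b}\{\tilde m(a,\bar v)-\kappa(b-a)\}<m(\hat b,0)\quad\text{for all }b\ge N .
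\end{equation}
Let $\cK$ be the set of non-increasing $\kappa$-Lipschitz functions $v:[0,\infty)\to[0,\bar v]$ that vanish on $[N,\infty)$. For $v\in\cK$ define
\begin{equation}\label{M}
n(b):=\tilde m(b,v(b)),\quad M(b):=\max_{0\le a\le b}\{n(a)-\kappa(b-a)\},\quad \cR:=\{b:M(b)>n(b)\}.
\end{equation}
A company with a large surplus $x$ is worth $x+n(b)$ if the barrier is left as it is, and $x+M(b)$ if the barrier may first be reduced. We call $\cR$ the \emph{reduction set}. It is open, and $M(b)+\kappa b$ is constant on each of its components, being the running maximum of $n(b)+\kappa b$.

By \eqref{partials}, for $a\le b$,
\begin{equation}\label{nbound}
n(a)\le\tilde m(0,v(a))\le\tilde m(0,v(b))+\frac{\kappa(b-a)}{\Phi(\delta)} .
\end{equation}
Hence $\tilde m(b,v(b))\le M(b)\le\tilde m(0,v(b))$. There is therefore exactly one number $\beta(b)$, which we call the \emph{payout level}, such that
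\begin{equation}\label{beta}
\ell(v(b))\le\beta(b)\le b\vee\ell(v(b)),\qquad m(\beta(b),v(b))=M(b).
\end{equation}
Note that $\beta\ge\delta$. Put $z(b):=\zeta(\beta(b),v(b))$ and $P(b):=S(\beta(b),v(b))$, so that
\begin{equation}\label{zP}
M=\frac\mu\alpha-\beta+z,\qquad P=\Phi(\beta)-z\,\Phi'(\beta).
\end{equation}
By \eqref{N} and \eqref{S},
\begin{equation}\label{largeb}
\beta(b)>\hat b\quad\text{and}\quad P(b)=h(\beta(b))<k\quad\text{for }b\ge N.
\end{equation}

The number $P(b)$ is the marginal value of surplus at zero. An injection of size $\varepsilon$ costs $k\varepsilon$ and changes the value by about $(P(b)+\gamma v'(b))\varepsilon$. This suggests the equation
\begin{equation}\label{eq}
\gamma v'(b)=-(P(b)-k)^+,\qquad b\ge0 .
\end{equation}
Its boundary condition is at large $b$, while $P(b)$ depends on the values of $v$ on all of $[0,b]$. We solve it by a fixed point argument. The following lemma is proved in the appendix.

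\begin{lem}\label{lemA}
Let $v\in\cK$.
\begin{enumerate}
\item $M$ is non-increasing and $\kappa$-Lipschitz.
\item The equation $b=\ell(v(b))$ has a unique solution $b_\circ\in[\delta,b^*]$, and $\inf\cR>b_\circ$. We have $z=0$ on $[0,b_\circ]$ and $z>0$ on $(b_\circ,\infty)$. Moreover,
\[
\beta(b)=\ell(v(b))>b\ \text{ on }[0,b_\circ),\qquad \beta(b)=b\ \text{ on }[b_\circ,\infty)\setminus\cR,\qquad \beta(b)<b\ \text{ on }\cR .
\]
\item $\beta$ and $P$ are locally Lipschitz. The function $\beta$ is non-decreasing, and strictly increasing on $[b_\circ,\infty)$. Almost everywhere,
\begin{align}
\psi(\beta)P'&=M'-\phi(\beta)v'&&\text{on }[0,\infty),\label{Pprime}\\
z\,\Phi'(\beta)\beta'&=\kappa\Phi(\beta)+v'&&\text{on }\cR.\label{betaprime}
\end{align}
\end{enumerate}
\end{lem}

\begin{lem}\label{lemB}
Equation \eqref{eq} has a solution in $\cK$. Every solution $v\in\cK$ is $C^1$ and has the following properties, where $p:=-v'$ and $\bar b:=\inf\{b\ge0:P(b)\le k\}\le N$.
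\begin{enumerate}
\item $0\le p\le\kappa/\phi(\delta)<\kappa$.
\item On $[0,\bar b)$ we have $v>0$ and $P>k$. On $[\bar b,\infty)$ we have $v=0$ and $0<P=h(\beta)\le k$.
\item If $k\ge k^*$ then $\bar b=0$. If $k<k^*$ then $\beta$ is strictly increasing and
\begin{equation}\label{order}
b^{**}<\beta(0)<b_\circ<b^*<\hat b=\beta(\bar b)\le\bar b .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
If $k\ge k^*$ then $\cK=\{0\}$ and $P=h(\beta)\le k^*\le k$, which proves all the claims. Suppose $k<k^*$, and define
\[
(\cT v)(b):=\bar v\wedge\int_b^\infty\Big(\kappa\wedge\frac{(P(a)-k)^+}{\gamma}\Big)da .
\]
The set $\cK$ is convex and compact in the supremum norm, and $\cT\cK\subset\cK$ by \eqref{largeb}. Let $v_j\to v$ in $\cK$. Then $M_j\to M$. For fixed $b$ the sequence $\beta_j(b)$ is bounded and its limit points satisfy \eqref{beta}. Thus $\beta_j\to\beta$ and $P_j\to P$ pointwise, and $\cT v_j\to\cT v$ by dominated convergence. By Schauder's theorem $\cT$ has a fixed point. Every solution of \eqref{eq} in $\cK$ is also a fixed point, so from now on we let $v$ be any fixed point.

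We first show that neither truncation in $\cT$ is active. Since $\Phi(\ell(\bar v))=k$, \eqref{S} gives $(P-k)^+\le c(\bar v-v)$ for some constant $c$. Hence $(\bar v-v)'\le c(\bar v-v)/\gamma$ a.e. As $\bar v-v(N)>0$, Gronwall's inequality shows that $v<\bar v$ everywhere. It follows that $v$ is $C^1$, with $p=\kappa\wedge((P-k)^+/\gamma)$.

By \eqref{Pprime} and $M'\ge-\kappa$, we have $P'>0$ a.e.\ on the set $\{p>\kappa/\phi(\delta)\}$. So $p$ is non-decreasing on each component of this set, and such a component cannot have a finite right endpoint. Since $p=0$ on $[N,\infty)$, the set is empty. This proves (I) and \eqref{eq}.

Next, \eqref{Pprime} and $M'\le0$ give $\gamma\psi(\beta)P'\le\phi(\beta)(P-k)^+$ a.e. By Gronwall's inequality $(P-k)^+$ remains zero once it has vanished. This proves (II).

If $\bar b$ were $0$ we would have $v=0$ and $P(0)=h(b^*)=k^*>k$, contradicting (II). Hence $\bar b>0$ and $h(\beta(\bar b))=P(\bar b)=k$. Since $b^*\le\beta(\bar b)\le\bar b\vee b^*$, we obtain $\hat b=\beta(\bar b)\le\bar b$. On $[0,b_\circ]\subset[0,\bar b)$ we have $0<v<\bar v$ and $v'<0$. Thus $\beta=\ell(v)$ is strictly increasing there, with values in $(b^{**},b^*)$. This proves (III).
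\end{proof}

\section{Solution to the main problem}\label{solution}
Let $v\in\cK$ solve \eqref{eq}, and let $\rho(b):=\max([0,b]\setminus\cR)$. Thus $\rho(b)=b$ for $b\notin\cR$. For $b\in\cR$, $\rho(b)$ is the left endpoint of the component containing $b$.

\begin{defi}\label{strategy}
The \emph{limited rescue strategy} alternates between two phases until bankruptcy.
\begin{itemize}
\item A \emph{rescue phase} starts from a state with $X<\beta(B)$. There are no dividends or reductions. Capital is injected so as to reflect $X$ at $0$, but only while $B<\bar b$. The phase ends at bankruptcy or when $X=\beta(B)$.
\item A \emph{payout phase} starts from a state with $X\ge\beta(B)$. The barrier is reduced at once to $a:=\rho(B)$. The excess of $X$ over $\beta(a)$ is paid out, and further dividends reflect $X$ at $\beta(a)$. The phase ends when $X=0$.
\end{itemize}
\end{defi}

For example, a rescue phase started from $(x,b)$ at time $0$ has
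\[
C_t=\Big(\max_{s\le t}(x+Y_s)^-\Big)\wedge\frac{(\bar b-b)^+}{\gamma}.
\]
During each completed payout phase $Y$ falls by at least $\delta$ from its running maximum over that phase. The phases therefore cannot accumulate in finite time. The strategy is admissible because $\beta(a)\ge a$ for $a\notin\cR$.

\begin{thm}[Main result]\label{main}
Let $k>1$ and $\gamma,\kappa\in(0,1]$. Equation \eqref{eq} has exactly one solution $v\in\cK$, and the following holds for all $x,b\ge0$.
\begin{enumerate}
\item The limited rescue strategy is optimal in \eqref{problem}, and $V(x,b)=f(x;\beta(b),v(b))$.
\begin{enumerate}[label=(\Roman{enumi}.\alph*)]
\item If $k<k^*$, this strategy rescues the company exactly as long as $\beta(B)<\hat b$, and \eqref{order} holds.
\item If $k\ge k^*$, it never injects capital.
\end{enumerate}
\item Under every optimal strategy $\E(e^{c\tau})<\infty$ for some $c>0$. In particular, bankruptcy occurs almost surely.
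\end{enumerate}
\end{thm}

\begin{rem}\label{undo}
Suppose $b=0$ and $k+\gamma\kappa<k^*$. By choosing $R=\gamma C$ the owner can keep the barrier at zero, and then faces the problem of \cite{LZ} with the low injection cost $k+\gamma\kappa$. In that problem it is optimal to rescue forever, and the company always has a strictly positive value. By part (II), this strategy is nevertheless strictly suboptimal in \eqref{problem}.
\end{rem}

The next three results are proved in the appendix. The first describes the reduction set. Let
\[
\omega(y):=1-\frac{k\wedge h(y\vee b^*)}{\Phi(y)},\qquad y\ge\delta .
\]
This function is continuous and increases strictly from $0$ towards $1$. Define $b_\kappa$ by $\omega(b_\kappa)=\kappa$ if $\kappa<1$, and let $b_\kappa:=\infty$ if $\kappa=1$. When $k<k^*$, put
\[
\hat\kappa:=\omega(\hat b)=1-\frac{k}{\Phi(\hat b)},\qquad
\gamma_0:=\frac{\Phi(\hat b)-k}{\Phi(\hat b)-k+k\psi(\hat b)\Phi'(\hat b)}\in(0,1).
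\]
For $\kappa\le\hat\kappa$ we have $\Phi(b_\kappa)=k/(1-\kappa)$. Thus $b_\kappa$ is then the barrier $b^{**}$ that corresponds to the injection cost $k/(1-\kappa)$.

\begin{thm}\label{red}
\leavevmode
\begin{enumerate}
\item If $\kappa=1$ then $\cR$ is empty. If $\kappa<1$ then $\cR\supset(b_\kappa,\infty)$.
\item If $\gamma=1$ or $k\ge k^*$, then $\cR=(b_\kappa,\infty)$.
\item If $k<k^*$ and $\gamma<\gamma_0$, then $\cR$ has at least two components for all $\kappa$ in some non-empty open interval.
\end{enumerate}
\end{thm}

By \eqref{f}, the functions $\beta$ and $z$ determine $V$. When all injected capital is locked in, they can be found without a fixed point argument, by working downwards in $b$ from $\bar b$.

\begin{cor}\label{explicit}
Suppose $k<k^*$ and $\gamma=1$, and let $\hat z:=k\psi(\hat b)-\mu/\alpha$.
\begin{enumerate}
\item If $\kappa\ge\hat\kappa$ then $\bar b=\hat b$ and $z(\hat b)=\hat z$. If $\kappa<\hat\kappa$ then, on $[b_\kappa,\bar b]$,
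\[
\beta'=1-\frac{(1-\kappa)\Phi(\beta)-k}{z\,\Phi'(\beta)},\qquad z'=\beta'-\kappa,\qquad (\beta,z)(\bar b)=(\hat b,\hat z).
\]
The length $\bar b-b_\kappa$ is the time that the backward solution of this autonomous system takes to reach $\beta=b_\kappa$.
\item Let $b_\bullet:=b_\kappa\wedge\hat b$. On $[b_\circ,b_\bullet]$ we have
\[
\beta(b)=b,\qquad z(b)=z(b_\bullet)-k\int_b^{b_\bullet}\frac{dy}{\Phi(y)},
\]
and $b_\circ$ is the zero of the last expression.
\item On $[0,b_\circ]$ we have $z=0$, and $\beta$ is given by
\[
\int_{\beta(b)}^{b_\circ}\frac{\Phi(y)}{\Phi(y)-k}\,dy=b_\circ-b .
\]
\end{enumerate}
\end{cor}

\begin{rem}\label{total}
Suppose $k<k^*$, and either $\kappa=1$, or $\gamma=1$ and $\kappa\ge\hat\kappa$. Then $\cR\cap[0,\hat b]$ is empty and $\bar b=\hat b$. Since bankruptcy is certain, the limited rescue strategy satisfies $C_\tau=(\hat b-b)^+/\gamma$ a.s.
\end{rem}

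The last result shows how perpetual rescue is recovered as reductions become cheap. For $k<k^*$, let $\theta:=2\mu/\sigma^2$ and
\[
\lambda(y):=\frac{(\Phi(y)-k)\Phi''(y)}{\Phi'(y)^2},\qquad
\nu(y):=\frac{\theta}{1-e^{-\theta y}},\qquad
\Lambda:=\int_{b^{**}}^{\hat b}\nu(y)\lambda(y)\,dy>0 .
\]

\begin{thm}\label{life}
Fix $k\in(1,k^*)$, $\gamma\in(0,1]$ and $x,b\ge0$. Under the limited rescue strategy, as $\kappa\to0$,
\[
\bar b=\frac1\kappa\int_{b^{**}}^{\hat b}\lambda(y)\,dy+O(1),\qquad
\log\E(\tau)=\frac{\Lambda}{\gamma\kappa}+O(1).
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{main}]
Let $v\in\cK$ be any solution of \eqref{eq}, and put $U(x,b):=f(x;\beta(b),v(b))$. We show that $U=V$. This gives $v=V(0,\cdot)$, and hence uniqueness. Items (I.a) and (I.b) follow from Lemma \ref{lemB}.

\emph{Step 1: inequalities for $U$.} By \eqref{f},
\begin{equation}\label{U}
U(x,b)=\begin{cases}v(b)\phi(x)+P(b)\psi(x),&x\le\beta(b),\\ x+M(b),&x\ge\beta(b).\end{cases}
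\end{equation}
The function $U$ is locally Lipschitz. It is $C^1$ and piecewise $C^2$ in $x$, and $U_{xx}$ is locally bounded.

Let $e_0(\cdot,b)$ and $e_1(\cdot,b)$ solve $\cL e=0$ on $[0,\beta(b)]$, with boundary values $(1,0)$ and $(0,1)$ respectively. Extend them by $e_0=0$ and $e_1=1$ for $x>\beta(b)$. They are jointly continuous. By the maximum principle $e_0>0$ for $x<\beta(b)$, $e_1>0$ for $x>0$, and $e_0+e_1\le1$.

For $x<\beta(b)$ both $U_x$ and $U_b$ solve $\cL f=0$ in $x$. The boundary values of $U_x$ are $P$ and $1$. Those of $U_b$ are $-p$ and, by \eqref{Pprime}, $M'$. Hence
\begin{equation}\label{grad}
U_x=Pe_0+e_1,\qquad U_b=-pe_0+M'e_1\quad\text{a.e.}
\end{equation}
In particular $U_x$ is bounded and non-negative, so $U\ge0$. We have $P-\gamma p=P\wedge k$ by \eqref{eq}, and $-\kappa\le M'\le0$. Also, $\cL U=-\alpha(x-\beta+z)$ for $x>\beta$, by \eqref{zP}. Therefore, almost everywhere,
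\begin{equation}\label{HJB}
\begin{aligned}
-\cL U&\ge g_0:=\alpha(x-\beta(b))^+,\\
k-U_x-\gamma U_b&\ge g_C:=(k-P)^+e_0+(k-1)e_1,\\
\kappa+U_b&\ge g_R:=(\kappa-p)e_0,\\
U_x&\ge1\quad\text{on }\{x\ge b\}.
\end{aligned}
\end{equation}
The last line is clear for $x\ge\beta(b)$. If $b\le x<\beta(b)$, then $z(b)=0$ by Lemma \ref{lemA}, and so $U_x=\Phi(\beta(b)-x)\ge1$.

The functions $g_0,g_C,g_R$ are continuous and non-negative. By \eqref{largeb} and Lemma \ref{lemB}(I),
\begin{equation}\label{zeros}
\{g_C=0\}\subset\{0\}\times[0,N],\qquad \{g_R=0\}\subset\{x\ge\delta\}.
\end{equation}

\emph{Step 2: the upper bound.} Let $\chi_\varepsilon$ be a smooth probability density with compact support in $\{(u_1,u_2):0<u_2<u_1<\varepsilon\}$. For a continuous function $g$ write
\[
g^\varepsilon(x,b):=\iint g(x+u_1,b+u_2)\chi_\varepsilon(u_1,u_2)\,du_1du_2 .
\]
The inequalities \eqref{HJB} are linear with constant coefficients, and the shifts preserve the set $\{x\ge b\}$. The smooth function $U^\varepsilon$ thus satisfies \eqref{HJB} everywhere on $[0,\infty)^2$, with $g_0^\varepsilon,g_C^\varepsilon,g_R^\varepsilon$ on the right.

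Take an admissible strategy. We split each jump of $(X,B)$ into three straight segments: first the injection, then the reduction, then the dividend. Up to time $\tau$ all segments lie in $[0,\infty)^2$. By \eqref{payout} the dividend segments lie in $\{x\ge b\}$, and the continuous part of $D$ grows only when $X\ge B$. Write $g\circ dC$ for the measure that equals $g(X,B)\,dC$ on the continuous part of $C$, and that gives each jump the integral of $g$ along its injection segment, parametrized by the amount injected. Define $g\circ dR$ in the same way, and let
\[
A_t:=\int_{[0,t]}e^{-\alpha s}\big(g_0(X_s,B_s)\,ds+g_C\circ dC_s+g_R\circ dR_s\big).
\]
Let $A^\varepsilon$ be the same expression with the smoothed functions. For $T=\tau\wedge t$, It\^o's formula and $U^\varepsilon\ge0$ give
\[
\int_{[0,T]}e^{-\alpha s}(dD_s-k\,dC_s-\kappa\,dR_s)+A^\varepsilon_T
\le U^\varepsilon(x,b)+\sigma\int_0^Te^{-\alpha s}U^\varepsilon_x(X_s,B_s)\,dW_s .
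\]
The stochastic integral is an $L^2$-bounded martingale. Let $t\to\infty$, take expectations, and then let $\varepsilon\to0$ using Fatou's lemma. The result is
\begin{equation}\label{upper}
J(C,D,R)\le U(x,b)-\E(A_\tau)\le U(x,b).
\end{equation}

\emph{Step 3: the bound is attained.} Under the limited rescue strategy we claim that
\begin{equation}\label{equality}
d\big(e^{-\alpha t}U(X_t,B_t)\big)=e^{-\alpha t}\big(\sigma U_x\,dW_t-dD_t+k\,dC_t+\kappa\,dR_t\big)\quad\text{on }[0,\tau].
\end{equation}
In a rescue phase $U(X,B)=v(B)\phi(X)+P(B)\psi(X)$. The processes $v(B)$ and $P(B)$ are continuous and of finite variation. They change only when $X=0$, where $\phi=1$ and $\psi=0$. By the product rule the coefficient of $dC$ is $P(B)+\gamma v'(B)$, which equals $k$ for $B<\bar b$.

A payout phase starts from a state $(x',b')$ with $x'\ge\beta(b')\ge\beta(\rho(b'))$. By \eqref{U}, the reduction changes $U$ by
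\[
M(\rho(b'))-M(b')=\kappa(b'-\rho(b')).
\]
For the rest of the phase $B$ is constant, $\cL U=0$ below $\beta(B)$, and dividends are paid only where $U_x=1$. This proves \eqref{equality}.

The processes $X$ and $B$ are bounded up to time $\tau$. At bankruptcy $X=0$ and $B\ge\bar b$, so that $U(X,B)=0$. Integrating \eqref{equality} and letting $t\to\infty$ gives $J=U(x,b)$. This proves (I).

\emph{Step 4: bankruptcy.} Consider any optimal strategy. By \eqref{upper} we have $A_\tau=0$ a.s. In view of \eqref{zeros}, the following holds a.s.\ on $[0,\tau]$.
\begin{enumerate}[label=(\alph*)]
\item $C$ is continuous, and it grows only when $X=0$ and $B\le N$.
\item The measure $dR$ does not charge $\{t:X_t<\delta\}$.
\item $X_t\le\beta(B_t)$ for a.e.\ $t$, and hence for all $t>0$ by left-continuity.
\end{enumerate}
Thus $B\le K_1:=b\vee N$ and $X\le K_2:=x\vee\beta(K_1)$ on $[0,\tau]$. For $j=0,1,\dots$ let $F_j$ be the event that
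\[
Y_t-Y_s<\delta\ \text{ for all }j\le s\le t\le j+1,\qquad\text{and}\qquad Y_{j+1}-Y_j<-K_2-K_1/\gamma .
\]
This event is independent of $\mathcal F_j$. Its probability $\eta$ does not depend on $j$, and $\eta>0$ because Wiener measure has full support.

Suppose that $F_j$ occurs and $\tau>j+1$. Then \eqref{dyn} gives $C_{j+1}-C_j>K_1/\gamma$. Let $u:=\inf\{t\ge j:C_t>C_j\}$ and take $t\in(u,j+1]$. By (a) and left-continuity, $X$ has a last zero $s$ in $[j,t]$, and $C_t=C_s$. Hence $X_t\le Y_t-Y_s<\delta$. By (b), $R$ is constant on $(u,j+1]$. It follows that
\[
B_{j+1}\ge\gamma(C_{j+1}-C_j)>K_1,
\]
which is impossible. Therefore $\mathbb P(\tau>j+1)\le(1-\eta)\,\mathbb P(\tau>j)$, and (II) follows.
\end{proof}

\subsection{A numerical illustration}
Take the parameters used in \cite{LL}: $\mu=0.04$, $\sigma^2=0.15$, $\alpha=0.05$ and $k=1.01$. Costs are low, with $b^{**}\approx0.17$, $b^*\approx0.75$ and $\hat b\approx1.58$. The new constants are $\hat\kappa\approx0.56$, $\gamma_0\approx0.30$ and $\Lambda\approx1.3$.

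If the barrier is fixed at zero, the owner pays dividends at $0.17$ and rescues forever. A company with zero surplus is then worth $\bar v\approx0.63$. Now let $\gamma=1$ and $\kappa\ge\hat\kappa$, again with $b=0$. Corollary \ref{explicit} gives $\beta(0)\approx0.58$, $b_\circ\approx0.66$ and $V(0,0)\approx0.20$. The owner thus retains more than three times as much surplus, although the restriction does not bind until $0.66$ units of capital have been injected. The company is abandoned when the injections total $1.58$.

\section{Conclusions and future research}\label{concl}
In \cite{LL} a company with low injection costs fails only if the payout barrier is high. In our model any dependence of the barrier on injected capital, together with any positive cost of reducing it, makes failure certain. The reason is that the owner postpones a capital reduction until a payout is due. The postponed cost acts as a debt. It grows with each injection, and bankruptcy cancels it. After a sufficiently bad run of losses it is large enough that a further rescue no longer pays. This resembles the debt overhang of \cite{Mye}, although the company has issued no debt. Theorem \ref{life} shows that making reductions cheap lengthens the expected lifetime exponentially in $1/\kappa$.

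Three questions remain open. The first is the number of components of $\cR$ when $\gamma<1$, for which we have no upper bound. The second concerns general diffusions. Formula \eqref{grad} uses that $\cL$ has constant coefficients, and without it we cannot exclude injection at a positive surplus. The third is the effect of downward jumps, or of a fixed cost for each capital reduction.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lemA}]
By \eqref{partials}, $n$ is locally Lipschitz and
\begin{equation}\label{nprime}
-n'(b)=\frac{\zeta(y,v(b))\Phi'(y)-v'(b)}{\Phi(y)}\quad\text{a.e., where }y=b\vee\ell(v(b)).
\end{equation}

\emph{Proof of (I).} By \eqref{nprime}, $n$ is non-increasing. For $b<b'$ this gives
\[
M(b)-\kappa(b'-b)\le M(b')\le M(b)\vee n(b)=M(b).
\]

\emph{Proof of (II).} The function $\ell(v(\cdot))$ is non-decreasing with values in $[\delta,b^*]$. Its Lipschitz constant is at most $\kappa/\Phi(\delta)<1$. Hence $b_\circ$ exists and is unique, and $\ell(v(b))>b$ exactly when $b<b_\circ$.

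The term containing $\zeta$ in \eqref{nprime} is continuous and vanishes on $[0,b_\circ]$. The other term is at most $\kappa/\Phi(\delta)<\kappa$. So $n(b)+\kappa b$ is increasing on $[0,b_\circ+\varepsilon]$ for some $\varepsilon>0$, and this interval does not meet $\cR$.

By \eqref{beta} we have $\beta(b)=b\vee\ell(v(b))$ if and only if $b\notin\cR$. It only remains to show that $z>0$ on $\cR$. For $b\in\cR$ the maximum in \eqref{M} is attained at some $a<b$. Then \eqref{nbound} gives $M(b)<\tilde m(0,v(b))$. Thus $\beta(b)>\ell(v(b))$, which means that $z(b)>0$.

\emph{Proof of (III).} On $[0,b_\circ+\varepsilon]$ the function $\beta(b)=b\vee\ell(v(b))$ is Lipschitz and non-decreasing. On $(b_\circ,\infty)$ we have $m_y(\beta,v)<0$, so $\beta$ is locally Lipschitz there by the implicit function theorem. Hence $P$ is locally Lipschitz too.

By \eqref{fit} we have $v\phi(\beta)+P\psi(\beta)=\beta+M$. When this is differentiated, the terms containing $\beta'$ cancel by the second identity in \eqref{fit}. This gives \eqref{Pprime}. Differentiating $m(\beta,v)=M$ on $\cR$, where $M'=-\kappa$, gives \eqref{betaprime}. The right side of \eqref{betaprime} is positive. Since also $\beta'=1$ a.e.\ on $[b_\circ,\infty)\setminus\cR$, the function $\beta$ is strictly increasing on $[b_\circ,\infty)$.
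\end{proof}

\begin{proof}[Proof of Theorem \ref{red}]
The function $\Gamma(b):=n(b)+\kappa b$ is $C^1$, and $\cR$ is the set where it lies strictly below its running maximum. Hence $-n'(b)\le\kappa$ for $b\notin\cR$, $b>0$. If $a$ is the left endpoint of a component of $\cR$, then $a>b_\circ$, $\beta(a)=a$ and $-n'(a)=\kappa$.

Lemma \ref{lemB} gives $P-\gamma p=P\wedge k=k\wedge h(\beta\vee b^*)$. Together with \eqref{nprime} and \eqref{zP}, this shows that
\begin{equation}\label{key}
-n'=1-\frac{P-p}{\Phi(\beta)}=\omega(\beta)+\frac{(1-\gamma)p}{\Phi(\beta)}\quad\text{outside }\cR .
\end{equation}

\emph{Proof of (I).} We have $P>p$, since $P>0$ everywhere and $P>k>1>p$ wherever $p>0$. Thus $-n'<1$ outside $\cR$. For $\kappa=1$ it follows that $\cR$ has no component. For $\kappa<1$ and $b\notin\cR$, $b>0$, \eqref{key} gives $\omega(\beta(b))\le\kappa$. Hence $b\le\beta(b)\le b_\kappa$.

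\emph{Proof of (II).} Here $(1-\gamma)p=0$. By \eqref{key}, the left endpoint $a$ of any component satisfies $\omega(a)=\kappa$, so $a=b_\kappa$. Now use (I).

\emph{Proof of (III).} Let $v_1,n_1,p_1$ correspond to $\kappa=1$, and put $q:=-n_1'$. For $\kappa=1$ we have $M=n_1$ and $\bar b=\hat b$. On $[b^*,\hat b]$, \eqref{key} and \eqref{Pprime} read
\[
q=1-\frac{k-(1-\gamma)p_1}{\Phi},\qquad \gamma\psi p_1'=\phi p_1-q .
\]
Since $p_1(\hat b)=0$, we obtain $q(\hat b)=\hat\kappa$ and
\[
q'(\hat b-)=\frac{k\Phi'(\hat b)}{\Phi(\hat b)^2}-\frac{(1-\gamma)\hat\kappa}{\gamma\psi(\hat b)\Phi(\hat b)} .
\]
This is negative because $\gamma<\gamma_0$. Hence $\kappa_0:=\max_{[0,\hat b]}q$ lies in $(\hat\kappa,1)$.

We claim that $\cR$ meets $[0,\hat b]$ whenever $\kappa<\kappa_0$. Suppose that it does not. Then $\beta(\hat b)=\hat b$, so $\bar b=\hat b$. On $[0,\hat b]$ both $v$ and $v_1$ then solve
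\[
\gamma v'(b)=k-S\big(b\vee\ell(v(b)),v(b)\big),\qquad v(\hat b)=0 .
\]
The right side is Lipschitz in $v$, so $v=v_1$. But then $q=-n'\le\kappa<\kappa_0$ on $[0,\hat b]$, a contradiction.

Next we show that $v_1$ solves \eqref{eq} for $\kappa=\kappa_0$ as well. Since $q\le\kappa_0$ on $[0,\hat b]$, the argument for Lemma \ref{lemB}(I) gives $p_1\le\kappa_0$. So $v_1$ belongs to the class $\cK$ for $\kappa_0$. When $\kappa$ is changed from $1$ to $\kappa_0$, the functions $M$, $\beta$ and $P$ built from $v_1$ do not change on $[0,\hat b]$. For $b\ge\hat b$, Lemma \ref{lemA} gives $\beta(b)\ge\hat b$, and so $P(b)\le k$. Thus \eqref{eq} holds.

Now let $\kappa\uparrow\kappa_0$. One $N$ satisfies \eqref{N} for all $\kappa\ge\kappa_0/2$, so the solutions $v$ lie in one compact set. The continuity argument for $\cT$ applies equally when $\kappa$ varies, so each limit point solves \eqref{eq} for $\kappa_0$. By uniqueness $v\to v_1$ uniformly. Hence $\Gamma(b)\to n_1(b)+\kappa_0b$ uniformly on $[0,b_{\kappa_0}]$, where $b_{\kappa_0}>\hat b$.

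The limit function is non-decreasing on $[0,\hat b]$. It is strictly increasing on $[\hat b,b_{\kappa_0}]$, because $q=\omega$ there. For $\kappa$ close to $\kappa_0$, the maximum of $\Gamma$ over $[0,b_{\kappa_0}]$ is therefore attained at a point larger than $\hat b$. This point is not in $\cR$. By the claim above and by (I), $\cR$ has points on both sides of it.
\end{proof}

\begin{proof}[Proof of Corollary \ref{explicit}]
By Theorem \ref{red} we have $\cR=(b_\kappa,\infty)$, and $b_\kappa\ge\hat b$ exactly when $\kappa\ge\hat\kappa$. At $\bar b$ we have $v=0$, $P=k$ and $\beta=\hat b$, so \eqref{fit} gives $z(\bar b)=\hat z$. If $\kappa\ge\hat\kappa$ then $\beta(\hat b)=\hat b$, and so $\bar b=\hat b$.

If $\kappa<\hat\kappa$, insert $v'=k-\Phi(\beta)+z\Phi'(\beta)$ in \eqref{betaprime} and use $M'=-\kappa$ in \eqref{zP}. This gives the system in (I). Its right side is smooth for $z>0$, and $\beta$ is strictly increasing with $\beta(b_\kappa)=b_\kappa$. This identifies $\bar b-b_\kappa$.

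On $[b_\circ,b_\bullet]$, \eqref{zP} and \eqref{key} give $z'=1+n'=k/\Phi$. Since $z(b_\circ)=0$, this proves (II). On $[0,b_\circ]$ we have $v=\Psi(\beta)$ and $P=\Phi(\beta)$. Equation \eqref{eq} becomes $\Phi(\beta)\beta'=\Phi(\beta)-k$ with $\beta(b_\circ)=b_\circ$, which proves (III).
\end{proof}

\begin{proof}[Proof of Theorem \ref{life}]
Let $\kappa<\hat\kappa$, and let $(a,\infty)$ be the unbounded component of $\cR$. Then $b^{**}<a\le b_\kappa<\hat b$. Since $\Phi(b_\kappa)=k/(1-\kappa)$, we have $a-b^{**}=O(\kappa)$.

\emph{The payout level.} On $[a,\bar b]$ the function $\beta$ increases from $a$ to $\hat b$, and $P=k+\gamma p$. By \eqref{zP},
\[
M=\frac\mu\alpha-\beta+\frac{\Phi(\beta)-k}{\Phi'(\beta)}-\xi,\qquad
\xi:=\frac{\gamma p}{\Phi'(\beta)}\in\Big[0,\frac{\kappa}{\Phi'(b^{**})}\Big].
\]
Differentiating and using $M'=-\kappa$ gives $\kappa=\lambda(\beta)\beta'+\xi'$. Multiply by $g(\beta)$, for a fixed $g\in C^1([b^{**},\hat b])$, and integrate the last term by parts. Since $\beta$ is monotone and $\xi=O(\kappa)$, we obtain
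\begin{equation}\label{average}
\kappa\int_a^{\bar b}g(\beta(u))\,du=\int_{b^{**}}^{\hat b}g(y)\lambda(y)\,dy+O(\kappa).
\end{equation}
The choice $g=1$ proves the statement about $\bar b$.

\emph{One rescue phase.} For $b'\le\bar b$ let
\begin{equation}\label{pi}
\pi(b'):=\exp\Big(-\frac1\gamma\int_{b'}^{\bar b}\nu(\beta(u))\,du\Big).
\end{equation}
During a rescue phase started from $(x',b')$, consider the process
\[
\pi(B_t)\Big(1-\nu(\beta(B_t))\,\frac{1-e^{-\theta X_t}}{\theta}\Big).
\]
It has no $dt$ term, and its $dC$ term is $\gamma\pi'(B)-\pi(B)\nu(\beta(B))=0$. It is thus a bounded martingale. Its final value is $1$ if the phase ends in bankruptcy and $0$ otherwise. The probability of bankruptcy during the phase is therefore at most $\pi(b')$, with equality if $x'=0$. By \eqref{average} with $g=\nu$,
\begin{equation}\label{logpi}
-\log\pi(a)=\frac{\Lambda}{\gamma\kappa}+O(1).
\end{equation}

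\emph{Starting from $(0,a)$.} The process runs through independent, identically distributed cycles. A cycle consists of a rescue phase and, unless that phase ends in bankruptcy, a payout phase that returns to $(0,a)$. The number of cycles is geometric with mean $1/\pi(a)$.

The rescue phase ends no later than the time at which $Y$, reflected at $0$, reaches $\hat b$. The payout phase lasts until $Y$ has fallen by $a\in[b^{**},\hat b]$ from its running maximum, and it takes place with probability $1-\pi(a)\to1$. The mean length of a cycle is thus bounded above and away from zero as $\kappa\to0$. Wald's identity and \eqref{logpi} prove the theorem for this initial state.

\emph{A general initial state.} Take $\kappa$ so small that $b<\bar b$. Let $T$ be the first time at which bankruptcy occurs or the state is $(0,a)$. By the strong Markov property it suffices to show that $\E(T)=O(1)$ and $\mathbb P(T<\tau)\to1$.

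If $b>a$, then $T$ occurs within one rescue phase and one payout phase, so $\E(T)=O(1)$. Moreover $\mathbb P(T=\tau)\le\pi(b)\to0$, because $\nu\ge\theta$ and $\bar b\to\infty$.

If $b\le a$, then $T<\tau$, because $B$ rises continuously and only when $X=0$. Up to time $T$ we have $B\le\hat b$ and $X\le x\vee\hat b$. Step 4 of the proof of Theorem \ref{main} applies to $T$ with these bounds in place of $K_1$ and $K_2$. It gives a geometric tail bound that does not depend on $\kappa$, and so $\E(T)=O(1)$.
\end{proof}

\end{document}
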